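# Rebalanced portfolios with bounded downside risks: a deleveraging inequality and a characterization of Range-Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that all risky fractions of a rebalanced portfolio are multiplied by $\lambda\in(0,1)$. For independent returns and nonnegative wealth, we prove that the expected shortfall of terminal wealth, in units of the pure bond strategy, remains at least the $\lambda$-th power of its former value. This holds in discrete and continuous time, at every horizon and every level. Among weighted averages of quantiles, the inequality characterizes the single quantiles and the uniform averages over an interval of levels. For each other weighted average there is a jump market in which the stock has nonpositive Capital-at-Risk while a mixture of stock and bond has positive Capital-at-Risk. For constant portfolios in Lévy markets with finite mean, we deduce that an expected shortfall constraint is star-shaped, and we determine the horizons at which the bond is the safest investment.

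*Keywords:* Capital-at-Risk, expected shortfall, Range-Value-at-Risk, lower partial moment, Lévy process, negative dependence.

## 1 Introduction

Our starting point is the work of Emmer, Klüppelberg and Korn [10], who maximize expected terminal wealth over constant portfolios under a bound on the Capital-at-Risk (CaR). Their Black-Scholes solution rests on a Gaussian computation: the logarithm of the expected shortfall is concave in the leverage. This gives an interval of feasible leverages, and a critical horizon up to which the bond is safest. With jumps they proceed numerically. It remains open there whether this structure survives, and for which risk measures.

The difficulty is compounding. For a position that is bought and held, wealth is affine in the leverage. The principle that deleveraging preserves acceptability then holds for practically all risk measures in use; see Castagnoli et al. [3]. Under rebalancing, wealth is a product, and the optimization problems are in general not convex [17].

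We show that for every semimartingale $Y$ with independent increments and jumps $\ge-1$, the expected shortfall $\rho$ of the stochastic exponential satisfies

$$\rho\big(\mathcal E(\lambda Y)(T)\big)\ \ge\ \rho\big(\mathcal E(Y)(T)\big)^{\lambda},\qquad 0<\lambda\le1. \tag{1.1}$$

We also show that compounding makes the deleveraging principle very restrictive. A weighted average of quantiles obeys it throughout the jump model of [10] if and only if it is a Range-Value-at-Risk, the family of Cont, Deguest and Scandolo [5] that joins the quantile to the expected shortfall. In particular, apart from the mean, expected shortfall is the only spectral risk measure that obeys it.

The closest earlier results concern special models or other strategy classes. Dmitrašinović-Vidović et al. [7] treat Black-Scholes markets with time-dependent coefficients. Emmer and Klüppelberg [9] approximate the quantile CaR in Lévy markets. Optimization over adapted invested amounts is convex, see Hu, Pesenti and Shi [13], but constant portfolios do not form a convex subset of those strategies. Quantiles and expected shortfall have been characterized by different, one-period axioms in [4] and [20].

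Section 2 proves (1.1), Section 3 applies it to Lévy markets, and Section 4 proves the characterization.

## 2 Markets with independent returns

Write $q_u(X)=\inf\{y:P(X\le y)\ge u\}$. As in [10], a risk measure is a level of wealth, so large values are good.

**Definition 2.1 (Risk measures)** Let $X\ge0$.

(a) For a probability measure $\mu$ on $(0,1)$, the *weighted quantile* is
$$\rho_\mu(X)=\int q_u(X)\,\mu(du)\in[0,\infty].$$
It is *spectral* [1] if $\mu$ has a nonincreasing density.

(b) We call $\rho_\mu$ a *Range-Value-at-Risk* if $\mu$ is a point mass or is uniform on an interval $(\alpha_1,\alpha_2)\subset(0,1)$. For $\alpha\in(0,1)$, the point mass at $\alpha$ gives the *quantile* $\rho_0$, and the uniform law on $(0,\alpha)$ gives the *expected shortfall* $\rho_1$.

(c) For $k>1$ and $\kappa>1$, the *lower partial moment measure* is
$$\rho(X)=\sup_{v\in\mathbb R}\big\{v-\kappa\,\|(v-X)^+\|_k\big\}. \qquad\square$$

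The measures in (c) are Krokhmal's [15] coherent versions of the lower partial moments of Fishburn [11].

**Lemma 2.2** *The measures in (c), and those in (b) with uniform $\mu$ and $\alpha_2<1$, are continuous under convergence in distribution of nonnegative random variables.*

**Proof** In (b), the quantile functions converge almost everywhere and are uniformly bounded on $(0,\alpha_2)$. In (c), the functions of $v$ are concave and converge pointwise, hence locally uniformly. Their limit tends to $-\infty$ as $|v|\to\infty$, because $\kappa>1$. So the maximizers stay bounded and the suprema converge. $\square$

The next lemma says that a log-concave weight on a sum makes independent summands negatively dependent in the aggregate. Its two-variable step is classical (Lehmann [16]). Unlike the stronger conclusions of Efron [8] and Joag-Dev and Proschan [14] on conditioned sums, it needs no log-concavity of the summands. Comparisons of one summand with the rest are also used in Daly, Lefèvre and Utev [6].

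**Lemma 2.3** *Let $\xi_1,\dots,\xi_n$ be independent with finitely many values, and let $\Sigma$ be their sum. Let $\psi:\mathbb R\to[0,\infty)$ be log-concave with $E\psi(\Sigma)=1$. Denote by $\widetilde E$ the expectation under $\psi(\Sigma)\,dP$. Then*
$$\widetilde E e^{\Sigma}\le\prod_{i=1}^n\widetilde Ee^{\xi_i}.$$

**Proof** Fix $i$ and $\theta\ge0$. Put $U=\xi_i$, $V=\Sigma-\xi_i$ and $w(u,v)=e^{\theta u}\psi(u+v)$. Let $(U',V')$ be an independent copy of $(U,V)$. By log-concavity,
$$(U-U')(e^{\theta V}-e^{\theta V'})\big(w(U,V)w(U',V')-w(U,V')w(U',V)\big)\le0 .$$
Since $U$ and $V$ are independent, the expectation of the left side is
$$4\big(E[w]\,E[Ue^{\theta V}w]-E[Uw]\,E[e^{\theta V}w]\big),\qquad w=w(U,V).$$
Hence
$$\frac{\widetilde E[\xi_ie^{\theta\Sigma}]}{\widetilde Ee^{\theta\Sigma}}\le\frac{\widetilde E[\xi_ie^{\theta\xi_i}]}{\widetilde Ee^{\theta\xi_i}} .$$
Sum over $i$ and integrate over $\theta\in[0,1]$. $\square$

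**Theorem 2.4** *Let $R_1,\dots,R_n\ge-1$ be independent and put $X_\lambda=\prod_{i=1}^n(1+\lambda R_i)$. Let $\rho$ be a Range-Value-at-Risk or a lower partial moment measure. Then, for $0<\lambda\le1$,*
$$\rho(X_\lambda)^{1/n}\ge1-\lambda+\lambda\,\rho(X_1)^{1/n}. \tag{2.1}$$
*In particular, $\rho(X_\lambda)\ge\rho(X_1)^\lambda$.*

**Proof** The last assertion follows from (2.1) by the inequality of arithmetic and geometric means. Concavity of the geometric mean gives $X_\lambda^{1/n}\ge1-\lambda+\lambda X_1^{1/n}$, which proves (2.1) for a quantile. The case $\alpha_2=1$ follows by letting $\alpha_2\uparrow1$. In the remaining cases, Lemma 2.2 allows us to assume that each $R_i$ takes finitely many values.

Then $F(\lambda)=\rho(X_\lambda)$ is Lipschitz on $[0,1]$ and positive on $[0,1)$. We claim that for almost every $\lambda\in(0,1)$ there is a log-concave $\psi$ such that $Z=\psi(\ln X_\lambda)$ satisfies
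$$EZ=1,\qquad F(\lambda)=E[ZX_\lambda],\qquad F'(\lambda)=E[Z\,\partial_\lambda X_\lambda]. \tag{2.2}$$

First let $\mu$ be uniform. The outcomes of $X_\lambda$ are finitely many polynomials in $\lambda$. Exclude the finitely many $\lambda$ at which two different polynomials agree. On $\{X_\lambda=y\}$ put
$$Z=\frac{\mu\big((P(X_\lambda<y),\,P(X_\lambda\le y)]\big)}{P(X_\lambda=y)} .$$
The order of the outcomes, including ties, is locally constant in $\lambda$, so (2.2) holds. The variable $Z$ is nonzero on a block of consecutive values $y$. It equals $1/(\alpha_2-\alpha_1)$ inside the block and is no larger at its ends. Thus we can take $\psi$ constant inside a compact interval, no larger at the endpoints, and zero outside. Such a function is log-concave.

Next let $\rho$ be a lower partial moment measure, and let $v\ge\min X_\lambda$ attain the supremum.

- If $v>\min X_\lambda$, put $Z=\kappa\big((v-X_\lambda)^+/\|(v-X_\lambda)^+\|_k\big)^{k-1}$. The first-order condition for $v$ reads $EZ=1$.
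- If $v=\min X_\lambda$, put $Z=I(X_\lambda=v)/P(X_\lambda=v)$. The first-order condition reads $\kappa P(X_\lambda=v)^{1/k}\ge1$.

In both cases $Z$ is a log-concave function of $\ln X_\lambda$, with $EZ=1$, $\|Z\|_{k/(k-1)}\le\kappa$ and $E[ZX_\lambda]=F(\lambda)$. Hölder's inequality gives $F(\lambda')\le E[ZX_{\lambda'}]$ for all $\lambda'\in[0,1]$. So (2.2) holds wherever $F$ is differentiable, and the claim is proved.

Now let $\widetilde E$ be the expectation with density $ZX_\lambda/F(\lambda)$. This density is a log-concave function of the sum of the variables $\xi_i=-\ln(1+\lambda R_i)$. With $y_i=\widetilde E[(1+\lambda R_i)^{-1}]$, Lemma 2.3 gives
$$\prod_{i=1}^ny_i\ge\widetilde E[1/X_\lambda]=1/F(\lambda).$$
Therefore
$$\frac{\lambda F'(\lambda)}{F(\lambda)}=\sum_{i=1}^n\widetilde E\,\frac{\lambda R_i}{1+\lambda R_i}=\sum_{i=1}^n(1-y_i)\le n\big(1-F(\lambda)^{-1/n}\big).$$
For $G=F^{1/n}$ this says $\lambda G'\le G-1$ almost everywhere. Hence $(G(\lambda)-1)/\lambda$ is nonincreasing on $(0,1]$, which gives (2.1). $\square$

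In continuous time, products are replaced by the stochastic exponential
$$\mathcal E(Y)(T)=\exp\big\{Y(T)-\tfrac12\langle Y^c\rangle_T\big\}\prod_{s\le T}(1+\Delta Y(s))e^{-\Delta Y(s)} .$$
If $\Delta Y\ge-1$, the inequality $1+\lambda y\ge(1+y)^\lambda$ yields
$$\mathcal E(\lambda Y)(T)\ge\mathcal E(Y)(T)^\lambda,\qquad0<\lambda\le1. \tag{2.3}$$
This pathwise bound does not give (1.1) for the expected shortfall, because Jensen's inequality $\rho_1(X^\lambda)\le\rho_1(X)^\lambda$ points the wrong way.

**Theorem 2.5** *Let $Y$ be a semimartingale with independent increments, $Y(0)=0$ and $\Delta Y\ge-1$. Then (1.1) holds for every $T>0$, every Range-Value-at-Risk and every lower partial moment measure.*

**Proof** Quantiles are covered by (2.3), and $\alpha_2=1$ is again a limiting case. So we may use Lemma 2.2. Fix $\theta\in(0,1)$ and put
$$R_{n,i}=\max\big\{-1,\ \theta\big(Y(iT/n)-Y((i-1)T/n)\big)\big\},\qquad i=1,\dots,n .$$
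The paths of $\theta Y$ are càdlàg with jumps $\ge-\theta$. Hence, almost surely, the truncation is inactive for all large $n$.

For any semimartingale, the products of one plus its increments converge in probability to its stochastic exponential as the mesh tends to zero [18, Section V.4]. Thus $\prod_i(1+\lambda R_{n,i})\to\mathcal E(\lambda\theta Y)(T)$, and Theorem 2.4 gives (1.1) for $\theta Y$. Finally let $\theta\uparrow1$. $\square$

## 3 Capital-at-Risk portfolios in Lévy markets

The bond has price $e^{rt}$, and the $d$ stocks follow
$$dP_i(t)=P_i(t-)\big(b_i\,dt+dY_i(t)\big).$$
Here $Y$ is an integrable Lévy process with mean zero whose components have jumps $>-1$. Put $R(t)=(b-r\underline1)t+Y(t)$. The admissible constant portfolios form the closed convex set
$$\Pi=\{\pi\in\mathbb R^d:\pi'\Delta Y\ge-1\text{ a.s.}\}.$$
For $\pi\in\Pi$ and initial capital $x>0$,
$$X^\pi(T)=xe^{rT}\mathcal E(\pi'R)(T),\qquad EX^\pi(T)=x\exp\{(r+\pi'(b-r\underline1))T\}.$$

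Fix $\alpha\in(0,1)$. For a real random variable with integrable negative part, we have by [19]
$$\rho_1(X)=\frac1\alpha\int_0^\alpha q_u(X)\,du=\sup_v\Big\{v-\frac1\alpha E(v-X)^+\Big\}. \tag{3.1}$$

**Definition 3.1 (Capital-at-Risk)** Put
$$f(\pi,T)=\ln\rho_1\big(\mathcal E(\pi'R)(T)\big)\in[-\infty,\infty),\qquad\ell(\pi,T)=\rho_1\big(\pi'R(T)\big).$$
The Capital-at-Risk of [10] is
$$\mathrm{CaR}(x,\pi,T)=xe^{rT}-\rho_1(X^\pi(T))=xe^{rT}\big(1-e^{f(\pi,T)}\big).\qquad\square$$

The function $\ell$ ignores compounding. It is concave and positively homogeneous in $\pi$. The next result shows that it controls $f$ globally.

**Proposition 3.2** *For $\pi\in\Pi$ and $0<\lambda\le1$,*
$$f(\lambda\pi,T)\ge\lambda f(\pi,T)\qquad\text{and}\qquad f(\pi,T)\le\ell(\pi,T)=\lim_{\lambda\downarrow0}\frac{f(\lambda\pi,T)}\lambda .$$

**Proof** Theorem 2.5 shows that $f(\lambda\pi,T)/\lambda$ is nonincreasing in $\lambda$, so only the limit needs proof. As $\lambda\downarrow0$, the variables $D_\lambda=(\mathcal E(\lambda\pi'R)(T)-1)/\lambda$ converge almost surely to $\pi'R(T)$. For $\lambda\le1/2$, (2.3) gives
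$$D_\lambda\ge\lambda^{-1}\ln\mathcal E(\lambda\pi'R)(T)\ge2\ln\mathcal E(\pi'R/2)(T).$$
The right side is the value of a Lévy process with jumps bounded below, so its negative part is integrable. By tightness, the quantiles of $D_\lambda$ on $(0,\alpha)$ are also bounded above for small $\lambda$. Dominated convergence gives $\rho_1(D_\lambda)\to\ell(\pi,T)$. It remains to note that $e^{f(\lambda\pi,T)}=1+\lambda\rho_1(D_\lambda)$. $\square$

**Theorem 3.3** *Let*
$$T^*=\inf\{T>0:\ \ell(\pi,T)>0\text{ for some }\pi\in\Pi\},\qquad\inf\emptyset=\infty.$$
*The pure bond strategy minimizes the CaR over $\Pi$ if and only if $T\le T^*$. Moreover, $T^*<\infty$ if and only if $\pi'(b-r\underline1)>0$ for some $\pi\in\Pi$.*

**Proof** By Proposition 3.2, $f(\cdot,T)$ takes a positive value on $\Pi$ if and only if $\ell(\cdot,T)$ does.

For $0<s<T$ we have $E(R(s)/s\mid R(T))=R(T)/T$. By (3.1) and Jensen's inequality, $\ell(\pi,T)/T$ is therefore nondecreasing in $T$. It is continuous, because $R$ is continuous in $L^1$. So the set of horizons in the definition of $T^*$ equals $(T^*,\infty)$.

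Finally, the law of large numbers in $L^1$ shows that $\ell(\pi,T)/T$ increases to $\pi'(b-r\underline1)$. $\square$

In the Black-Scholes market, with $\varphi$ the standard normal density and $z_\alpha$ its $\alpha$-quantile,
$$\ell(\pi,T)=\pi'(b-r\underline1)T-\|\pi'\sigma\|\sqrt T\,\varphi(z_\alpha)/\alpha .$$
This recovers the threshold $\sqrt{T^*}=\varphi(z_\alpha)/(\alpha\|\sigma^{-1}(b-r\underline1)\|)$ of [10, Proposition 2.6]. In general, deciding whether $T>T^*$ is a one-period convex problem, of the kind studied as $\rho$-arbitrage by Herdegen and Khan [12].

Now fix $T$, drop it from $f$ and $\ell$, and consider
$$\max_{\pi\in\Pi}EX^\pi(T)\quad\text{subject to}\quad\mathrm{CaR}(x,\pi,T)\le C, \tag{3.2}$$
where $0<C<xe^{rT}$. With $c=-\ln(1-Ce^{-rT}/x)>0$, the constraint reads $f(\pi)\ge-c$. Write the supremum in (3.2) as $xe^{rT+M(c)}$, where $M(c)\in[0,\infty]$.

**Theorem 3.4** *(a) The feasible set of (3.2) is closed and star-shaped about $0$. For $\pi\ne0$, the equation $f(\varepsilon\pi)=-c$ has at most one root $\varepsilon^*>0$ with $\varepsilon^*\pi\in\Pi$. The feasible points on this ray are those with $\varepsilon\le\varepsilon^*$, or all its admissible points if there is no root.*

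*(b) If the root exists, $\varepsilon>0$, $\varepsilon\pi\in\Pi$ and $-\infty<f(\varepsilon\pi)<0$, then $\varepsilon^*$ lies between $\varepsilon$ and $\varepsilon c/|f(\varepsilon\pi)|$.*

*(c) The ratio $M(c)/c$ is nonincreasing in $c$. As $c\downarrow0$ it tends to the value of a convex problem,*
$$M_0=\sup\{\pi'(b-r\underline1)T:\ \pi\in\operatorname{cone}\Pi,\ \ell(\pi)\ge-1\}.$$

**Proof** By Lemma 2.2, $e^f$ is continuous on $\Pi$, and $f(0)=0$. By Proposition 3.2, $f(\varepsilon\pi)/\varepsilon$ is nonincreasing. In particular, $f(\varepsilon\pi)$ decreases strictly wherever it is negative and finite. This gives (a). Comparing $f(\varepsilon\pi)/\varepsilon$ with $-c/\varepsilon^*$ gives (b).

If $\pi$ is feasible for $c$, then $\lambda\pi$ is feasible for $\lambda c$, and $\ell(\pi/c)\ge-1$. Hence $M(c)/c$ is nonincreasing and at most $M_0$. Conversely, let $\pi$ be feasible for $M_0$ and let $0<\theta<1$. Then $c\theta\pi\in\Pi$ for small $c$, and $f(c\theta\pi)/c\to\theta\ell(\pi)>-1$. Thus $\lim_{c\downarrow0}M(c)/c\ge\theta M_0$. $\square$

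For one stock with $b>r$, the solution of (3.2) is therefore the unique positive root of $f(\pi)=-c$. If there is no such root, it is the right endpoint of $\Pi$, provided that endpoint is finite. So a root search, as in [10, Section 3.1], finds the global optimum. For several stocks the theorem settles the choice of leverage, but not the choice of direction.

To see the limits of these results, take the jump model (3.4) of [10] with $\sigma=r=0$ and $x=T=1$. The fraction $\lambda$ in the stock yields
$$X_\lambda=e^{\lambda\delta}\prod_{j=1}^n(1+\lambda\beta_j)^{N_j}. \tag{3.3}$$
Here $\beta_j>-1$, the $N_j$ are independent Poisson variables, and $\delta=b-\sum_j\beta_jEN_j$ can be any real number.

**Example 3.5** *Concavity of $f$ can fail at every level $\alpha$.* Take jump heights $1,\,2^k,\,2^{k+1}$ with intensities $3,\,e^62^{-k},\,\nu$. For large $k$ we can choose $\nu$ so that the event
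$$B=\{N_3=0\}\cap\big(\{N_2=0,\,N_1\le k\}\cup\{N_2=1,\,N_1=0\}\big)$$
has probability $\alpha$. For $\lambda$ near $1$, every outcome in $B$ gives less wealth than every outcome outside $B$. Hence $f(\lambda)=\text{const}+\lambda\delta+\ln g_k(\lambda)$ there, where
$$g_k(\lambda)=\sum_{j=0}^k\frac{(3+3\lambda)^j}{j!}+e^6(2^{-k}+\lambda).$$
As $k\to\infty$, $(g_k,g_k',g_k'')(1)\to e^6(2,4,9)$, so $f''(1)\to1/2$. If $\delta$ is chosen with $f'(1)=0$, the CaR has a strict local maximum at $\lambda=1$.

Thus concavity is lost, while star-shapedness survives. Reliability theory has a parallel in the passage from increasing failure rate to increasing failure rate average [2].

**Example 3.6** *The third risk measure of [10] violates (1.1).* This is the semi-standard deviation $\rho_2(X)=\rho_1(X^2)^{1/2}$. Take $\delta=-5/4$ and jump heights $1,\,m$ with intensities $1,\,\ln(1/\alpha)$. For $\lambda>0$, monotone convergence gives
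$$\lim_{m\to\infty}\rho_2(X_\lambda)=e^{-5\lambda/4}\big(E(1+\lambda)^{2N_1}\big)^{1/2}=\exp\{\lambda^2/2-\lambda/4\}.$$
So, for large $m$, the CaR based on $\rho_2$ is negative at $\lambda=1$ and positive at $\lambda=1/4$.

## 4 The jump model and the choice of the risk measure

**Theorem 4.1** *For a probability measure $\mu$ on $(0,1)$, the following are equivalent.*

*(a) In every market (3.3), $\rho_\mu(X_1)\ge1$ implies $\rho_\mu(X_\lambda)\ge1$ for all $\lambda\in(0,1)$.*

*(b) Inequality (1.1) holds for $\rho_\mu$ and all $Y$ and $T$ as in Theorem 2.5.*

*(c) $\rho_\mu$ is a Range-Value-at-Risk.*

Theorem 2.5 gives (c)⇒(b), and (b)⇒(a) is clear. We prepare the proof of (a)⇒(c) with four lemmas, which assume no regularity of $\mu$.

For a random variable $V$ with values in $[0,1)$, put $H(\tau)=P(V<\tau)$ and
$$\rho(X)=E\,q_{1-V}(X)=\int_0^\infty H\big(P(X>y)\big)\,dy,\qquad X\ge0. \tag{4.1}$$
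This is $\rho_\mu$ when $1-V$ has law $\mu$. Call $V$ *consistent* if $\rho(X_\lambda)\ge\rho(X_1)^\lambda$ for all $\lambda\in(0,1)$ and all markets (3.3) with $\delta=0$.

**Lemma 4.2** *Suppose that (a) holds and that $1-V$ has law $\mu$. Let $v_0$ be the smallest point of the support of $V$. Then $(V-v_0)/(1-v_0)$ is consistent.*

**Proof** Take a market with $\delta=0$ and a finite $y$ with $0<y\le\rho(X_1)$. Applying (a) after changing $\delta$ to $-\ln y$ gives $\rho(X_\lambda)\ge y^\lambda$ in the original market. Hence $V$ is consistent.

If $v_0>0$, add a jump height $m$ whose count $N$ satisfies $P(N=0)=1-v_0$. For $0<\lambda\le1$, as $m\to\infty$,
$$P\big(X_\lambda(1+\lambda m)^N>y\big)\uparrow v_0+(1-v_0)P(X_\lambda>y).$$
Since $H$ is left-continuous, monotone convergence in (4.1) transfers the inequality to the function $\tau\mapsto H(v_0+(1-v_0)\tau)$. This function belongs to $(V-v_0)/(1-v_0)$. $\square$

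From now on $V$ denotes this rescaled variable, and all markets have $\delta=0$. Thus $V$ is consistent and $H(\tau)>0$ for $\tau>0$. If $V=0$ almost surely, then $\mu$ is a point mass. We exclude this case and let $A\in(0,1]$ be the largest point of the support of $V$. We have to show that $V$ is uniform on $(0,A)$.

Put
$$S=-\ln V\in(0,\infty],\qquad t_0=-\ln A,\qquad K(t)=P(S>t)=H(e^{-t}).$$
Then $S\ge t_0$ almost surely, and $0<K(t)<1$ for $t>t_0$. We first test $\rho$ on crashes of very different depths.

**Lemma 4.3** *For $0=s_0<s_1<\dots<s_n=t$,*
$$K(t)\ln\frac1{K(t)}\le\sum_{j=1}^nP\Big(s_j-\ln\big(1+(s_j-s_{j-1})e^{s_j-t}\big)\le S\le s_j\Big). \tag{4.2}$$

**Proof** For large $m$, put $\varepsilon_j=\exp(-m^{n+1-j})$. Take jump heights $\varepsilon_j-1$ with intensities $s_j-s_{j-1}$. Let $\eta>0$ be so small that $z=\eta+e^{-m}\le1/2$. On an outcome with $k$ jumps in total, the mean value theorem gives
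$$0\le X_{1-\eta}-X_1\le\eta\,kz^{k-1}.$$
The right side is always at most $\eta$. It is at most $2z\eta$ unless $k=1$.

Fix $u\in(0,1]$ and put $y=q_u(X_1)>0$. Then $0\le q_u(X_{1-\eta})-y\le\eta$. Moreover, $q_u(X_{1-\eta})$ is at most the supremum of $X_{1-\eta}$ on $\{X_1\le y\}$. The values of $X_1$ accumulate only at $0$, so $X_{1-\eta}\le y$ on $\{X_1<y\}$ for small $\eta$. If $y\notin\{\varepsilon_1,\dots,\varepsilon_n\}$, no outcome in $\{X_1=y\}$ has exactly one jump. In that case $q_u(X_{1-\eta})-y\le2z\eta$ for small $\eta$.

Consistency and Fatou's lemma now give
$$\rho(X_1)\ln\frac1{\rho(X_1)}\le\limsup_{\eta\downarrow0}\frac{\rho(X_{1-\eta})-\rho(X_1)}\eta\le2e^{-m}+\sum_{j=1}^nP\big(q_{1-V}(X_1)=\varepsilon_j\big). \tag{4.3}$$
The $j$-th event says that $P(X_1>\varepsilon_j)\le V<P(X_1\ge\varepsilon_j)$.

Let $m\to\infty$. Unless at least $m$ jumps occur, $X_1>\varepsilon_j$ means that there is no jump of type $1,\dots,j$. Likewise, $X_1=\varepsilon_j$ means that the only jump is one of type $j$. Hence
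$$P(X_1>\varepsilon_j)\to e^{-s_j},\qquad P(X_1=\varepsilon_j)\to(s_j-s_{j-1})e^{-t}.$$
The upper limit of the $j$-th term in (4.3) is therefore at most
$$P\big(e^{-s_j}\le V\le e^{-s_j}+(s_j-s_{j-1})e^{-t}\big),$$
which is the $j$-th term of (4.2). Finally, $K(t)\le\rho(X_1)\le K(t)+e^{-m}$ by (4.1). $\square$

We shall use the function $\Psi(y)=y(1-\ln y)$, an increasing bijection of $(0,1]$.

**Lemma 4.4** *$H(\tau)\le\tau/A$ for all $\tau\in[0,1]$.*

**Proof** Fix $t>t_0$ and $h>0$. In (4.2), take as interior points those of $(\omega+h\mathbb Z)\cap(0,t)$. For $j<n$, the $j$-th event implies
$$S<t\qquad\text{and}\qquad S\le s_j\le S+he^{S+h-t}.$$
If $\omega$ is uniform on $(0,h)$, an interval of length $l$ contains $l/h$ grid points on average. Averaging (4.2) over $\omega$ thus gives
$$K(t)\ln\frac1{K(t)}\le E\big[e^{S+h-t}I(S<t)\big]+P(t-h\le S\le t).$$
Let $h\downarrow0$ and add $K(t)$ to both sides. We obtain
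$$\Psi(K(t))\le J(t):=E\,e^{-(t-S)^+}.$$

The function $J$ is Lipschitz, with $J'=K-J$ almost everywhere, and $0<J<1$ on $(t_0,\infty)$. Define the locally Lipschitz function $\gamma>0$ on this interval by $J=\Psi(e^{-\gamma})=(1+\gamma)e^{-\gamma}$. Then $K\le e^{-\gamma}$, so almost everywhere
$$-\gamma e^{-\gamma}\gamma'=K-J\le-\gamma e^{-\gamma}.$$
Hence $\gamma'\ge1$ and $\gamma(t)\ge t-t_0$. This gives $K(t)\le e^{t_0-t}$, which is the assertion for $0<\tau<A$. The other cases are trivial. $\square$

Next we test $\rho$ on rare gains. The iteration ending the proof is the one familiar from De Giorgi's regularity theory.

**Lemma 4.5** *$\inf_{0<\tau\le1}H(\tau)/\tau>0$.*

**Proof** Lemma 4.4 gives $\rho(X)\le EX/A$. Take positive jump heights and put $L=\sum_j\beta_jN_j$. Since $X_\lambda\le e^{\lambda L}$ and $\rho(e^L)<\infty$, consistency yields
$$\rho(X_1)\le\lim_{\lambda\downarrow0}\big(Ee^{\lambda q_{1-V}(L)}\big)^{1/\lambda}=e^{\rho(L)} .$$
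If $\rho(L)\le1$, it follows that
$$\int_0^\infty\Big(H\big(P(X_1>y)\big)-H\big(P(1+L>y)\big)\Big)dy=\rho(X_1)-1-\rho(L)\le\rho(L)^2. \tag{4.4}$$
The integrand is nonnegative, because $X_1\ge1+L$.

First let $L=N$ be Poisson with mean $p\le A/2$. Then $X_1=2^N$ and $\rho(N)=\sum_{k\ge1}H(P(N\ge k))\le1/2$. By (4.4),
$$\sum_{k\ge2}(2^{k-1}-1)H\big(P(N\ge k)\big)\le\rho(N)^2\le\rho(N)/2 .$$
Consequently,
$$\rho(N)\le2H\big(P(N\ge1)\big),\qquad H\big(P(N\ge2)\big)\le4H(p)^2. \tag{4.5}$$

We claim that, for a sufficiently small $\bar\tau>0$,
$$H(v+p^2/3)-H(v)\le36\,H(v+p)^2\qquad\text{if }0<p\le\bar\tau,\ \ v\in\{0\}\cup[p^2/3,\bar\tau]. \tag{4.6}$$
For $v=0$ this follows from (4.5), since $P(N\ge2)\ge p^2/3$.

For $v\ge p^2/3$, take $L=N_1+3N_2$ with $EN_1=p$. As $P(N_1\ge3)\le p^3/6<v$, we can choose $p'=EN_2$ so that $P(L\ge3)=v$. Then $1-e^{-p'}\le v$. For small $\bar\tau$ we therefore have $p+p'\le A/3$ and
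$$P(L=2)=\tfrac12p^2e^{-p-p'}\ge p^2/3 .$$
Using (4.5), we also get
$$\rho(L)\le3\rho(N_1+N_2)\le\min\{1,\,6H(v+p)\}.$$
Here $X_1=2^{N_1}4^{N_2}$. For $3\le y<4$, the integrand in (4.4) thus equals $H(P(L\ge2))-H(P(L\ge3))$. This proves (4.6).

Let $p\le\tau\le\bar\tau$. Sum (4.6) over the nonnegative multiples $v$ of $p^2/3$ below $\tau$. There are at most $4\tau/p^2$ of them, so
$$H(\tau)\le144\,\tau p^{-2}H(\tau+p)^2. \tag{4.7}$$
Now fix $0<\tau\le\bar\tau/2$ and put $h_n=H(\tau+2^{-n}\tau)/\tau$. Applying (4.7) at $\tau+2^{-n-1}\tau$ with $p=2^{-n-1}\tau$ gives
$$h_{n+1}\le1152\cdot4^nh_n^2 .$$
If $h_0\le1/4608$, induction yields $h_n\le4^{-n}h_0$. Then $H(\tau)=0$, a contradiction. Hence $H(2\tau)>\tau/4608$ for all $0<\tau\le\bar\tau/2$, and monotonicity of $H$ completes the proof. $\square$

**Proof of Theorem 4.1** It remains to reverse the inequality of Lemma 4.4. Put $g(s)=s-\ln(1+s)$, an increasing convex bijection of $[0,\infty)$.

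Apply (4.2) with $t=t_0+s$, where $s>0$. If $t_0=0$, take $n=1$. Otherwise take $n=2$ and $s_1<t_0$, so that the first term vanishes, and let $s_1\uparrow t_0$. In both cases, adding $K(t)$ gives
$$\Psi\big(K(t_0+s)\big)\le P\big(S\ge t_0+g(s)\big).$$
Use this at $s'>s$ and let $s'\downarrow s$. Since $K$ is right-continuous and $g$ is strictly increasing, we obtain $\Psi(K(t_0+s))\le K(t_0+g(s))$. For $k(s)=-\ln K(t_0+s)$ this reads
$$k(g(s))\le g(k(s)). \tag{4.8}$$
By Lemma 4.5 there is a constant $D>0$ with $k(s)\le s+D$ for all $s>0$.

Fix $s>0$. Define $a_0=s$ and $a_{n+1}=g^{-1}(a_n)$. Then $a_n\to\infty$, and $a_{n+1}-a_n=\ln(1+a_{n+1})\to\infty$. The $n$-th iterate $g^n$ is increasing and convex, with $g^n(a_n)=s$ and $g^n(a_{n+1})=a_1$. Once $a_{n+1}-a_n\ge D$, iterating (4.8) and using convexity gives
$$k(s)\le g^n(k(a_n))\le g^n(a_n+D)\le s+\frac{D\,(a_1-s)}{a_{n+1}-a_n}.$$
Letting $n\to\infty$, we find $k(s)\le s$.

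Together with Lemma 4.4, this shows that $K(t_0+s)=e^{-s}$ for all $s>0$. So $V$ is uniform on $(0,A)$. Undoing the rescaling, $\mu$ is uniform on an interval. $\square$

**Corollary 4.6** *A spectral risk measure satisfies condition (a) of Theorem 4.1 if and only if it is an expected shortfall or the mean.*

**Proof** The density of a uniform law on $(\alpha_1,\alpha_2)$ is nonincreasing on $(0,1)$ exactly when $\alpha_1=0$. $\square$

**Example 4.7** Let $\rho_\mu$ be the average of the expected shortfalls at the levels $0.01$ and $0.05$. Each of the two satisfies (1.1), and their average is coherent. Nevertheless, by Theorem 4.1 there is a market (3.3) and a $\lambda\in(0,1)$ with
$$\rho_\mu(X_\lambda)<1\le\rho_\mu(X_1).$$
Under this risk measure, the pure stock portfolio has no capital at risk, but a rebalanced mixture of the same stock with the bond does. After a slight increase of $\delta$ both inequalities are strict. As $\mu$ has a bounded density, $\rho_\mu$ is continuous in $L^1$, so they persist when a small Brownian component is added.

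## References

[1] Acerbi, C. (2002) Spectral measures of risk: a coherent representation of subjective risk aversion. *Journal of Banking and Finance* **26**, 1505-1518.

[2] Birnbaum, Z.W., Esary, J.D. and Marshall, A.W. (1966) A stochastic characterization of wear-out for components and systems. *Annals of Mathematical Statistics* **37**, 816-825.

[3] Castagnoli, E., Cattelan, G., Maccheroni, F., Tebaldi, C. and Wang, R. (2022) Star-shaped risk measures. *Operations Research* **70**, 2637-2654.

[4] Chambers, C.P. (2009) An axiomatization of quantiles on the domain of distribution functions. *Mathematical Finance* **19**, 335-342.

[5] Cont, R., Deguest, R. and Scandolo, G. (2010) Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance* **10**, 593-606.

[6] Daly, F., Lefèvre, C. and Utev, S. (2012) Stein's method and stochastic orderings. *Advances in Applied Probability* **44**, 343-372.

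[7] Dmitrašinović-Vidović, G., Lari-Lavassani, A., Li, X. and Ware, A. (2010) Continuous time portfolio selection under conditional capital at risk. *Journal of Probability and Statistics* **2010**.

[8] Efron, B. (1965) Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics* **36**, 272-279.

[9] Emmer, S. and Klüppelberg, C. (2004) Optimal portfolios when stock prices follow an exponential Lévy process. *Finance and Stochastics* **8**, 17-44.

[10] Emmer, S., Klüppelberg, C. and Korn, R. (2000) Optimal portfolios with bounded downside risks. Preprint, Munich University of Technology.

[11] Fishburn, P.C. (1977) Mean-risk analysis with risk associated with below-target returns. *American Economic Review* **67**, 116-126.

[12] Herdegen, M. and Khan, N. (2022) Mean-$\rho$ portfolio selection and $\rho$-arbitrage for coherent risk measures. *Mathematical Finance* **32**, 226-272.

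[13] Hu, A., Pesenti, S.M. and Shi, X. (2026) Dynamic portfolio optimization under CVaR constraints. arXiv:2608.20179.

[14] Joag-Dev, K. and Proschan, F. (1983) Negative association of random variables with applications. *Annals of Statistics* **11**, 286-295.

[15] Krokhmal, P.A. (2007) Higher moment coherent risk measures. *Quantitative Finance* **7**, 373-387.

[16] Lehmann, E.L. (1966) Some concepts of dependence. *Annals of Mathematical Statistics* **37**, 1137-1153.

[17] Maranas, C.D., Androulakis, I.P., Floudas, C.A., Berger, A.J. and Mulvey, J.M. (1997) Solving long-term financial planning problems via global optimization. *Journal of Economic Dynamics and Control* **21**, 1405-1425.

[18] Protter, P. (2004) *Stochastic Integration and Differential Equations*, 2nd ed. Springer, Berlin.

[19] Rockafellar, R.T. and Uryasev, S. (2002) Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* **26**, 1443-1471.

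[20] Wang, R. and Zitikis, R. (2021) An axiomatic foundation for the Expected Shortfall. *Management Science* **67**, 1413-1429.
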